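# Wavelet Moment Matching Controls the Navigation Error of Inertial Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial sensors are calibrated by fitting a composite noise model to the Allan variance, or equivalently to the Haar wavelet variance. The model is then placed in a Kalman filter. Since the wavelet variance does not determine the noise, it is not clear that a good fit gives a trustworthy filter. This paper proves that it does, for a linear time-invariant navigation channel aided by position fixes. If the second moments of the sensor's Haar coefficients lie below the fitted curve, then the true mean squared error is at most a constant times the variance reported by the filter. The true noise may be non-Gaussian and non-stationary. The constant does not depend on the parameter values or on the number, times and accuracies of the fixes. For one sensor driving a chain of integrators we also prove a converse: up to an additive constant, the worst logarithmic error in the reported variance equals the largest vertical gap between the two log–log plots. Thus the logarithm with the maximum norm is the matching criterion relevant to navigation. In contrast, statistically efficient matching can be overconfident by an unbounded factor under arbitrarily small misspecification.

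**Index Terms.** Allan Variance, Wavelet Variance, Inertial Measurement Unit, Generalized Method of Wavelet Moments, Kalman Filter, Overbounding, Model Misspecification

## I. Introduction

The stochastic error of an inertial sensor is usually modeled by matching its Allan variance, or its Haar Wavelet Variance (WV), to that of a sum of simple processes. Guerrier et al. [1] placed these techniques in one class,

$$\hat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta}\|\mathbf f(\hat{\boldsymbol\nu})-\mathbf f(\boldsymbol\nu(\boldsymbol\theta))\|_{\boldsymbol\Omega}^2 .$$

The identity function gives the Generalized Method of Wavelet Moments (GMWM) [2], and the logarithm gives the regression method of [3]. They asked which choice is best for calibration. Assuming a correct model, they showed that all regular choices of $\mathbf f$ have the same optimal asymptotic covariance. They recommended the identity on grounds of bias and computation.

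The purpose of calibration, however, is a navigation filter with reliable error bars, and the filter's model is only an approximation. A real sensor may contain flicker noise, quantization, vibration and thermal transients. Even for stationary noise, the Allan variance need not determine the spectrum [4]. Two questions therefore precede that of efficiency. Does matching the WV guarantee anything about the navigation error? If so, which distance between WV curves measures that error?

Rules for converting Allan variance coefficients into filter parameters are long established [5]. Lethander and Taylor [6] seek conservative parameters by forcing the fitted Allan variance to lie above the measured one. The guarantees known to us use finer information, such as a bound on the power spectral density at every frequency [7]–[9]. A WV bound does not give this, since it permits spectral lines and processes that have no spectrum. In interpolation theory, the classical bound of the error by the model's standard deviation [10] concerns signals of finite energy in the native space of the model. This excludes typical noise paths.

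This paper answers both questions for a channel aided by position fixes. Let $P$ be the variance reported by the filter. Theorem 3 shows that

$$\text{true WV}\le\kappa\times\text{fitted WV}\quad\Longrightarrow\quad\text{true mean squared error}\le(1+C\sqrt\kappa)^2P$$

for every schedule of fixes, outages included. For one sensor, Theorem 4 and Corollary 1 show that $\|\log\boldsymbol\nu-\log\boldsymbol\nu(\boldsymbol\theta)\|_\infty$ is the navigation loss of a calibration, up to an additive constant.

The proof expands the filter error in an absolutely convergent series of Haar coefficients of the noise. It uses the correspondence between filters and splines [11]. For one white noise and pure integration the spline is polynomial, and its geometric decay from knot to knot is well known [12], [13]. Composite models have no such uniform decay, because a slow bias can carry information across arbitrarily many fixes. The main work is an estimate that holds uniformly over all relative strengths and correlation times of the components. We obtain it by removing one crossover scale at a time. We also borrow the hole-filling argument of [14], and the fact that a least squares solution is an average of exact solutions of subsystems [15].

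Sec. II lists the notation. Sec. III proves the guarantee. Sec. IV proves the converse, compares matching criteria and shows the limits of the guarantee. Sec. V concludes.

## II. Notational Convention

*Conventions*

| Symbol | Meaning |
|---|---|
| $D$, $\mathcal I$ | differentiation, and integration from the left endpoint |
| $\Vert\cdot\Vert_1$, $\Vert\cdot\Vert_2$, $\langle\cdot,\cdot\rangle$ | Lebesgue norms and inner product in time |
| $\Vert\cdot\Vert_{L^q}$ | norm of a random variable, $1\le q<\infty$ |
| $f[t_0,\dots,t_r]$ | divided difference |
| $S$ | spectral density, with $\operatorname{var}\int hy=\frac1{2\pi}\int\lvert\hat h\rvert^2S\,d\omega$ |
| $\lesssim$, $\asymp$, $C$, $c$ | constants depend only on $n$, $d$ and an upper bound on $\omega_0L$ (see Sec. III) |

*Important Notations*

| Symbol | Meaning |
|---|---|
| $J$ | number of calibrated scales; the sampling period is $1$ |
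| $\tau_j$ | $2^{j-1}$, for $j\in\mathbb Z$ |
| $\psi_j$ | $(\mathbf 1_{[0,\tau_j)}-\mathbf 1_{[-\tau_j,0)})/(2\tau_j)$ |
| $W_jy(t)$ | Haar coefficient $\int\psi_j(t'-t)y(t')\,dt'$ |
| $\Lambda_j$ | triangular probability density on $[-\tau_j,\tau_j]$, so that $\Lambda_j'=-2\psi_j/\tau_j$ |
| $\nu_{s,j}(\boldsymbol\theta)$ | model WV of sensor $s$, equal to half its Allan variance |

## III. Navigation Error of Wavelet-Matched Filters

We first describe the channel, the model used by the filter and the measurements.

**Assumption A (Channel):** *The sensor errors $y_s$ produce the position error*
$$x=\pi+\sum_s g_s*y_s ,$$
*where the convolutions start at the beginning of the mission. Here $g_s$ is the causal impulse response of $G_s=N_s/A_s$. The polynomials $N_s,A_s$ are real and monic, with $m_s:=\deg A_s-\deg N_s\ge1$. The function $\pi$ is an unknown solution of $B(D)\pi=0$, where $B$ is real, monic, of degree $d$, and divisible by each $zA_s(z)$. The roots of $B$ and of the $N_s$ have modulus at most $\omega_0$.*

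The term $\pi$ accounts for initial conditions and constant biases. Constant gains are absorbed into $y_s$. A gyroscope with attitude fixes has $G=1/z$. A horizontal inertial channel has $G_1=1/(z^2+\omega_0^2)$ for the accelerometer and $G_2=G_1/z$ for the gyroscope, with $\omega_0$ the Schuler frequency. For pure integrators $\omega_0=0$, so our constants do not depend on the duration of the mission.

**Assumption B (Filter Model):** *The filter treats each $y_s$ as a nonempty sum of components with spectral densities $1/(a_i+b_i\omega^2)$, where $a_i,b_i\ge0$ and $a_i+b_i>0$. There are $n$ components in total, all independent. The vector $\boldsymbol\theta$ collects their parameters.*

The components are white noises ($b_i=0$), random walks ($a_i=0$) and Gauss–Markov processes. This assumption concerns only the design of the filter.

**Assumption C (Mission):** *Finitely many fixes $x(t_k)+\varepsilon_k$ are observed at distinct integer times. The $\varepsilon_k$ are centered, mutually independent and independent of the sensors, with known variances $r_k\ge0$. The target is a linear combination of $D^lx(t_*)$, $0\le l<\min_sm_s$, at an integer time $t_*$. All these times lie in a window of length $L$, with $1\le L\le d\,2^J$. Some linear estimator of the target has an error that does not depend on $\pi$.*

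The *filter* is the estimator of this kind with the smallest model variance, and $P$ denotes that variance. It is the Kalman filter, predictor or smoother with diffuse initialization.

Let $\mu$ be the target functional minus the weighted sum of evaluations at the $t_k$. It annihilates $\ker B(D)$. The part of the error caused by the sensors is

$$e_y=\sum_s\int h_sy_s,\qquad h_s(t):=\mu\big(g_s(\cdot-t)\big).\tag{1}$$

Each $h_s$ vanishes outside the window and has bounded variation. It solves $A_s(-D)h_s=0$ between consecutive integers. Moreover $\int h_s=0$, because the response to a constant lies in $\ker B(D)$. Hence $H_s:=\int_{-\infty}^{\cdot}h_s$ also vanishes outside the window.

For every model spectrum, $S$ is nonincreasing and $\omega^2S$ is nondecreasing on $(0,\infty)$. Since $|\hat\psi_j(\omega)|^2=\sin^4(\omega\tau_j/2)/(\omega\tau_j/2)^2$, splitting the integral at $|\omega|=1/\tau_j$ gives

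$$\nu_j(\boldsymbol\theta)\asymp\int\min\{(\omega\tau_j)^2,(\omega\tau_j)^{-2}\}\,S(\omega)\,d\omega\asymp\frac{S(1/\tau_j)}{\tau_j}.\tag{2}$$

In particular $\nu_{j+1}\asymp\nu_j$. A change of variable also shows that $\tau_j\nu_j$ is nondecreasing in $j$.

We shall measure the kernels $h_s$ through the following norm. For a vector-valued $F\in L^2(Q)$ on an interval $Q$, let

$$\|F\|_*:=\inf\Big\{\sum_k|c_k|\,|I_k|^{1/2}:\ F=\sum_kc_k\mathbf 1_{I_k},\ \ I_k\subset Q\text{ bounded intervals}\Big\}.$$

This is an atomic norm of Besov type $B^{1/2}_{1,1}$. It dominates $\|F\|_2$, is countably subadditive, and does not increase under restriction. The ratio $\|F\|_*/\|F\|_2$ is invariant under dilation. We also set $\mathcal P:=\ker D^dB(D)$.

**Lemma 1:**

1. *On a bounded interval $Q$, $\|F\|_*\lesssim\|F\|_2+|Q|\,\|F'\|_2$.*
2. *If $F\in\operatorname{span}\{1,\dots,t^{d-1},e^{\lambda t},e^{-\lambda t}\}$, then $\|F\|_*\lesssim\|F\|_2$, uniformly over $\lambda>0$ and bounded $Q$. The same holds for a decaying exponential on a half-line.*
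3. *Rescale an interval of length at most $L$ to $[0,1]$, and let $0\neq w\in\mathcal P$. Then $w$ has at most $C$ zeros there, and $\|w'\|_\infty\lesssim\|w\|_\infty$. Moreover $\int M|w|\gtrsim\|w\|_\infty$ for every probability density $M\le d$ on $[0,1]$.*

*Proof:* For 1), expand $F$ in the Haar basis of $Q$. The mean contributes at most $\|F\|_2$. The term of a dyadic interval $I$ contributes at most $C|I|^{1/2}\int_I|F'|$. These terms sum to at most $C|Q|^{1/2}\|F'\|_1$.

For 2), a decaying exponential is handled by applying 1) on successive intervals of length $1/\lambda$. Now take $Q=[0,1]$. For bounded $\lambda$, $F$ solves $D^d(D^2-\lambda^2)F=0$. Compactness of the coefficients and of the normalized initial data gives $\|F'\|_2\lesssim\|F\|_2$. As $\lambda\to\infty$, the two normalized exponentials become orthogonal to each other and to the polynomials. For large $\lambda$ the three parts can therefore be estimated separately.

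For 3), the functions in question with $\|w\|_\infty=1$ lie in a family of nonzero entire functions that is compact for locally uniform convergence. This bounds the derivative and, by Hurwitz's theorem, the number of zeros. Finally, $\inf_M\int M|w|$ is continuous and positive on this family. $\blacksquare$

We next define the splines attached to a composite model. A *system* is a list of at most $n$ triples $(p_i,\alpha_i,\beta_i)$ with $\alpha_i>0$, $\beta_i\ge0$ and integers $1\le p_i\le d-\mathbf 1_{\{\beta_i>0\}}$. Its *size* is the number of triples plus the number of positive $\beta_i$. For a tuple of functions $U=(u_i)$, put

$$\nabla_iu_i:=\big(\sqrt{\alpha_i}\,D^{p_i}u_i,\ \sqrt{\beta_i}\,D^{p_i+1}u_i\big),\qquad\nabla U:=(\nabla_iu_i)_i .$$

All tuples are required to have $\nabla U\in L^2$. A *null tuple* consists of polynomials $\pi_i$ with $\deg\pi_i<p_i$ and $\sum_i\pi_i=0$.

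Fix a finite set $\mathcal K$ of knots and a compact interval $Q$ with $|Q|\le L$. A *test* is a tuple $\Phi=(\phi_i)$ on $\mathbb R$ such that $\nabla\Phi=0$ outside $Q$, and $\sum_i\phi_i$ vanishes on $\mathcal K$ and outside $Q$. A test equals a null tuple on each side of $Q$. Its *jump* is the right null tuple minus the left one. A test is *compact* if each $\phi_i$ vanishes outside $Q$.

We call $U$ a *spline on $Q$ with load $F$* if $\sum_iu_i$ agrees on $\mathcal K\cap Q$ with an element of $\mathcal P$, and

$$\langle\nabla U-F,\nabla\Phi\rangle=0\tag{3}$$

for all compact tests. The spline is *strict* if $\sum_iu_i$ vanishes on $\mathcal K\cap Q$ and (3) holds for all tests. It is *unloaded* if $F=0$. These properties pass to subintervals.

Rescaling $Q$ to $[0,1]$ replaces $\alpha_i$ by $\alpha_i|Q|^{-2p_i}$ and $\beta_i$ by $\beta_i|Q|^{-2p_i-2}$. It leaves the following estimate unchanged.

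**Theorem 1:** *Every spline satisfies*
$$\|\nabla U\|_*\lesssim\|\nabla U\|_2+\|F\|_*,\tag{4}$$
*uniformly in $Q$, $\mathcal K$ and the coefficients $\alpha_i,\beta_i$.*

*Proof:* We use induction on the size. Write $w_i=D^{p_i}u_i$, and define the crossover scales

$$\ell_i=(\beta_i/\alpha_i)^{1/2},\qquad\ell_{ik}=(\alpha_k/\alpha_i)^{1/(2p_k-2p_i)}\quad(p_i<p_k).$$

Let $\ell$ be the largest of them. The induction hypothesis is used only when $\ell>0$. A system of size one has $\ell=0$, so the argument includes the initial case.

*Step 1: unloaded splines on knot-free or short intervals.* If $Q$ has no interior knot, then $D^{p_i}(\alpha_i-\beta_iD^2)w_i=0$ for every $i$, and Lemma 1(2) gives (4). In particular, every unloaded spline has $\|\nabla U\|_*<\infty$.

Now suppose that $|Q|\le\ell$, and rescale $Q$ to $[0,1]$. There are two cases.

(a) *Some $\ell_i\ge1$, that is, $\alpha_i\le\beta_i$.* For compact tests,
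$$\int\alpha_iw_i\,D^{p_i}\phi_i=-\int\alpha_i(\mathcal Iw_i)\,D^{p_i+1}\phi_i .$$
Thus $U$ is a spline for the smaller system in which triple $i$ is replaced by $(p_i+1,\beta_i,0)$. Its load is $\alpha_i\mathcal Iw_i/\sqrt{\beta_i}$, in that component. By Lemma 1(1) and $\alpha_i\le\beta_i$, both this load and the omitted coordinate $\sqrt{\alpha_i}w_i$ have atomic norm at most $C\|\nabla U\|_2$. The induction hypothesis gives (4).

(b) *Some $\ell_{ik}\ge1$, that is, $\alpha_i\le\alpha_k$ with $r:=p_k-p_i\ge1$.* Put $\delta=(\beta_i/\alpha_i)^{1/2}$. Subtract from $u_k$ its Taylor polynomial of degree $p_k-1$ at $0$, which belongs to $\mathcal P$. Then
$$\nabla_iu_k=(\sqrt{\alpha_i}\,\mathcal I^rw_k,\ \sqrt{\beta_i}\,\mathcal I^{r-1}w_k).$$
Since $\|\mathcal If\|_*\lesssim\|f\|_2$, we obtain

$$\|\nabla_iu_k\|_*\lesssim\|\nabla U\|_2+\delta\|\nabla U\|_*.\tag{5}$$

Delete component $k$ and replace $u_i$ by $u_i+u_k$. Taking $\phi_k=0$ in (3) shows that the result is a spline for a smaller system, with load $\nabla_iu_k$ in component $i$. By induction, the right side of (5) also bounds $\|\nabla_lu_l\|_*$ for every $l\ne k$.

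To recover component $k$, use compact tests with $\phi_k=\phi=-\phi_i$ and all other entries zero. Integration by parts gives
$$\langle\nabla_ku_k,\nabla_k\phi\rangle=(-1)^r\int\big(\alpha_i\mathcal I^rw_i-\beta_i\mathcal I^{r-1}w_i'\big)D^{p_k}\phi .$$
So $u_k$ is a spline without knots for the system consisting of triple $k$ alone. Its load has atomic norm at most
$$C\alpha_k^{-1/2}\big(\alpha_i\|w_i\|_2+\beta_i\|w_i'\|_*\big)\lesssim\|\nabla U\|_2+\delta\|\nabla U\|_* .$$
Applying the induction hypothesis again and summing over components, we get
$$\|\nabla U\|_*\le C_1\big(\|\nabla U\|_2+\delta\|\nabla U\|_*\big).$$
If $\delta\le1/(2C_1)$, this proves (4). Otherwise, divide $Q$ into $\lceil2C_1\rceil$ equal intervals. Each has length at most $\delta=\ell_i$, so case (a) applies to it.

Call an interval a *cell* if it is the union of an interval of length at most $\ell$ and an interval without interior knots. We have proved (4) for unloaded splines on any union of boundedly many cells.

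For a general $Q$ containing a knot, let $s_0$ be its first knot. Let $s_{a+1}$ be the first knot of $Q$ after $s_a$ with $s_{a+1}-s_a\ge\ell$. These *selected knots* $s_0<\dots<s_N$ divide $Q$ into cells.

*Step 2: divided differences.* Let $p=\max_ip_i$. Number the components so that $p_1=p$ and $\alpha_1$ is smallest among the components of order $p$. Consider an interval of length at least $\ell$, rescaled to $[0,1]$. Then $\ell\le1$, and
$$\beta_i\le\alpha_i,\qquad\alpha_1\le\alpha_i\ell^{2(p-p_i)}\le\alpha_i ,$$
with the convention $0^0=1$. Let $\bar u_i=\mathcal I^{p_i}w_i$ and $\bar u=\sum_i\bar u_i$. We claim that, for distinct points at mutual distance at least $\ell$,

$$\sqrt{\alpha_1}\,\big|\bar u[t_0,\dots,t_r]\big|\lesssim\|\nabla U\|_2,\qquad0\le r<p.\tag{6}$$

If $r<p_i$, the divided difference of $\bar u_i$ is at most $\|D^r\bar u_i\|_\infty\le\|w_i\|_2$, which suffices.

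Suppose that $p_i\le r<p$. A difference of order $p_i-1$ is a value of $D^{p_i-1}\bar u_i/(p_i-1)!$ within the span of its points. By the Cauchy–Schwarz inequality, a difference of order $p_i$ is therefore at most $\ell^{-1/2}\|w_i\|_2$. Each further order costs a factor of at most $2/\ell$. The contribution of $\bar u_i$ to (6) is thus at most $C\ell^{p-r-1/2}\sqrt{\alpha_i}\|w_i\|_2$. This proves the claim.

*Step 3: strict unloaded splines.* Form the blocks $Q_b=[s_{bp},s_{(b+1)p}]$ for $0\le b<N':=\lfloor N/p\rfloor$. The rest of $Q$ consists of at most $p+1$ cells. Let $E_b=\int_{Q_b}|\nabla U|^2$.

Rescale one block to $[0,1]$. The polynomial $\varpi=\sum_i(u_i-\bar u_i)$ has degree less than $p$ and equals $-\bar u$ at the knots. Newton's interpolation formula and (6) give $\sqrt{\alpha_1}\|\varpi\|_\infty\lesssim E_b^{1/2}$. Put
$$V^b=(\bar u_1+\varpi,\ \bar u_2,\ \bar u_3,\dots).$$
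Then $U-V^b$ is a null tuple. For a fixed smooth cutoff $\chi$, Leibniz's rule and $\beta_i\le\alpha_i$ give $\|\nabla(\chi V^b)\|_2\lesssim E_b^{1/2}$.

Given $a<b$, construct $\Phi$ as follows.

- On $Q_a$, set $\Phi=U-V^a+\chi V^a$, with $\chi$ rising from $0$ to $1$.
- Between $Q_a$ and $Q_b$, set $\Phi=U$.
- On $Q_b$, set $\Phi=U-V^b+\chi V^b$, with $\chi$ falling from $1$ to $0$.
- On the two outer sides, continue $\Phi$ by the null tuples $U-V^a$ and $U-V^b$.

The entries of $\Phi$ sum to a cutoff times $\sum_iu_i$, so $\Phi$ is a test. Equation (3) yields
$$\sum_{a<l<b}E_l\le C(E_a+E_b).$$
Hence $T_a=\sum_{l=a}^{N'-1-a}E_l$ satisfies $T_{a+1}\le C(T_a-T_{a+1})$ and decreases geometrically. It follows that $\sum_bE_b^{1/2}\lesssim\|\nabla U\|_2$. Applying Step 1 to each block and to the remaining cells proves (4).

*Step 4: strict loaded splines.* The gradients of tests form a closed subspace of $L^2(Q)$. Indeed, subtracting a null tuple makes a test vanish to the left of $Q$, and it is then recovered continuously from its gradient by integration. Let $U_F$ be a test whose gradient is the orthogonal projection of $F$ on this subspace. It is a strict spline with load $F$. We show that

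$$\|\nabla U_F\|_*\lesssim\|F\|_*.\tag{7}$$

By linearity, continuity in $L^2$ and countable subadditivity, it suffices to treat a constant vector times an indicator. Then $F$ equals a constant $F_0$ on each of at most three subintervals $Q'$.

Let $\mathcal C$ be the space of constant vectors $\nabla\Xi$, where $\Xi=(\xi_i)$ consists of polynomials with $\deg\xi_i\le p_i$ and $\sum_i\xi_i=0$. A test on $Q'$ with jump $\Pi$ satisfies
$$\int\nabla\Phi=\nabla(\mathcal I\Pi)\in\mathcal C .$$
Choose $\Xi$ so that $\nabla\Xi$ is the orthogonal projection of $F_0$ on $\mathcal C$. Then $U_F-\Xi$ is a strict unloaded spline on $Q'$, and $|\nabla\Xi|\le|F_0|$. Step 3 and $\|\nabla U_F\|_2\le\|F\|_2$ give (7).

Subtracting $U_F$ removes the load from any spline and preserves strictness. This proves (4) for strict splines. It also reduces the general case to $F=0$.

*Step 5: general unloaded splines.* Let $\sum_iu_i=\pi$ on the knots, with $\pi\in\mathcal P$. By Lemma 1(3), after dividing $Q$ into boundedly many parts we may assume that $D^p\pi$ does not change sign. If $N<p$, Step 1 applies. Otherwise, treat the two end cells by Step 1 and rescale $[s_0,s_N]$ to $[0,1]$.

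Choose selected knots $0=t_0<\dots<t_p=1$. We have $\pi[t_0,\dots,t_p]=\bar u[t_0,\dots,t_p]$. Applying (6) with $r=p-1$ twice, we get
$$\sqrt{\alpha_1}\,\big|\pi[t_0,\dots,t_p]\big|\lesssim\|\nabla U\|_2 .$$
The Curry–Schoenberg formula [16] states that $p!\,\pi[t_0,\dots,t_p]=\int MD^p\pi$, where the B-spline $M$ is a probability density bounded by $p/(t_p-t_0)=p$. Since $D^p\pi\in\mathcal P$ has constant sign, Lemma 1 gives
$$\|\nabla_1\pi\|_*\lesssim\|\nabla U\|_2 .$$

Next, let $\Phi$ be any test, normalized to vanish on the left. Its jump $\Pi$ has entries
$$\pi_i(t)=\int_0^1\frac{(t-t')^{p_i-1}}{(p_i-1)!}\,D^{p_i}\phi_i(t')\,dt' .$$
If $\chi$ rises smoothly from $0$ to $1$ within $[0,1]$, then $\Phi-\chi\Pi$ is a compact test. Consequently
$$\langle\nabla U,\nabla\Phi\rangle=\langle\nabla U,\nabla(\chi\Pi)\rangle=\sum_i\int_0^1f_i\,\sqrt{\alpha_i}\,D^{p_i}\phi_i ,$$
where
$$f_i(t')=\frac{\big\langle\nabla_iu_i,\ \nabla_i\big(\chi\,(\cdot-t')^{p_i-1}\big)\big\rangle}{\sqrt{\alpha_i}\,(p_i-1)!}.$$
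Each $f_i$ is a polynomial of degree less than $d$. It is bounded by $C\|\nabla U\|_2$, because $\beta_i\le\alpha_i$.

Thus $(u_1-\pi,u_2,u_3,\dots)$ is a strict spline. Its load is $(f_i,0)_i$, with $\nabla_1\pi$ subtracted from the first component. This load has atomic norm at most $C\|\nabla U\|_2$, so Step 4 completes the induction. $\blacksquare$

Theorem 1 turns a quadratic bound into a summable one. Applied to the filter, it gives the following inequality.

**Theorem 2:** *Under Assumptions A to C,*
$$\sum_s\sum_{j\in\mathbb Z}\sqrt{\nu_{s,j}(\boldsymbol\theta)}\ \|W_jh_s\|_1\lesssim\sqrt P.\tag{8}$$

*Proof:* We first reduce to exact fixes. Consider a fix with $r_k>0$. If $x(t_k)$ cannot be estimated without bias from the other fixes, then unbiasedness determines the weight of fix $k$. In that case, setting $r_k=0$ leaves all weights unchanged and does not increase $P$.

Otherwise, let $e$ and $\iota$ be the errors of the best estimators of the target and of $x(t_k)$ from the other fixes. Let $V=\operatorname{var}\iota>0$. The Kalman update gives the error and variance
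$$e-\frac{\operatorname{cov}(e,\iota)}{V+r_k}(\iota+\varepsilon_k),\qquad P=\operatorname{var}e-\frac{\operatorname{cov}(e,\iota)^2}{V+r_k}.$$
So the weights and $P$ are the same convex combination of their values with fix $k$ exact and with fix $k$ deleted. The coefficient of the former is $V/(V+r_k)$. The left side of (8) is convex in the weights, and the square root is concave. By induction on the number of noisy fixes, we may assume that all $r_k=0$.

For a component $i$ of sensor $s$, solve $a_iw_i-b_iw_i''=h_s$ on $\mathbb R$. Take $\hat w_i=\hat h_s/(a_i+b_i\omega^2)$ if $a_i>0$, and $w_i'=-H_s/b_i$ if $a_i=0$. Put $X_i=(\sqrt{a_i}w_i,\sqrt{b_i}w_i')$. Parseval's identity gives $\sum_i\|X_i\|_2^2=P$. We claim that

$$\sum_i\|X_i\|_*\lesssim\sqrt P.\tag{9}$$

Outside the window, $X_i$ is zero or a decaying exponential, and Lemma 1(2) applies. The claim is invariant under a change of time unit, so take the window to be $[0,1]$.

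Drop the indices, and let $\eta,\tilde\eta$ be the impulse responses of $z^mG-1$ and $(z^mG)^{-1}-1$. Both rational functions are strictly proper with bounded coefficients. Hence $\eta$, $\tilde\eta$ and their first two derivatives are bounded on $[0,1]$. Let $\bar w$ be the mean of $w$ on $[0,1]$, and define
$$u=g*(w-\bar w)+\bar w\,\frac{t^m}{m!},\qquad\rho=\eta*(w-\bar w),\qquad \mathcal Tf(t)=\int_0^1\tilde\eta(t')f(t+t')\,dt' .$$
Then $D^mu=w+\rho$. Assign to this component the triple $(m,a,b)$ if $a>0$, and $(m+1,b,0)$ if $a=0$. Up to the placement of a zero coordinate, its gradient is $X+(\sqrt a\rho,\sqrt b\rho')$.

We check that $U=(u_i)$ is a spline on $[0,t_*]$ and on $[t_*,1]$, with the fix times as knots. Let $\mu^\circ$ be a combination of evaluations at the fixes that annihilates $\ker B(D)$, and let $h_s^\circ$ be its kernels as in (1). By optimality, the filter error is uncorrelated with $\mu^\circ(x)$ under the model. Therefore
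$$0=\sum_i\int h_s^\circ w_i=\mu^\circ\Big(\sum_ig_s*(w_i-\bar w_i)\Big),$$
where $s$ is the sensor of component $i$. This holds for every such $\mu^\circ$, so $\sum_iu_i$ agrees on the knots with an element of $\mathcal P$.

For an entry $\phi$ of a compact test, we have $\phi=g*(D^m\phi+\tilde\eta*D^m\phi)$. Since $\mathcal T$ commutes with $D$,
$$\mu(\phi)=\int(h+\mathcal Th)D^m\phi=\int a(w+\mathcal Tw)D^m\phi+b(w+\mathcal Tw)'D^{m+1}\phi .$$
Also $\mu(\sum_i\phi_i)=0$, because the sum vanishes at the fixes and its derivatives of order less than $\min_sm_s$ vanish at $t_*$. Thus (3) holds with the loads
$$\big(\sqrt a(\rho-\mathcal Tw),\ \sqrt b(\rho-\mathcal Tw)'\big).$$

In the Sobolev norm of $H^1(0,1)$, differentiation of the convolutions and Poincaré's inequality give
$$\|\rho\|_{H^1}\lesssim\|w\|_{L^2(0,1)},\qquad\|\rho'\|_{H^1}\lesssim\|w'\|_{L^2(0,1)},\qquad\|\mathcal Tf\|_{H^1}\lesssim\|f\|_{L^2(\mathbb R)} .$$
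By Lemma 1(1), the loads and the terms $(\sqrt a\rho,\sqrt b\rho')$ have atomic norm at most $C\sqrt P$. Theorem 1 now gives (9).

Finally, write $X_i=(X_{i0},X_{i1})$, so that $h_s=\sqrt{a_i}X_{i0}-\sqrt{b_i}X_{i1}'$. By (2), the WV of component $i$ satisfies $\nu_j^{(i)}\lesssim\min\{1/(a_i\tau_j),\tau_j/b_i\}$. Hence
$$\sqrt{\nu_j^{(i)}}\,\|W_jh_s\|_1\lesssim\tau_j^{-1/2}\|W_jX_{i0}\|_1+\tau_j^{1/2}\|W_jX_{i1}'\|_1 .$$
When $X_{i0}$ or $X_{i1}$ is replaced by $\mathbf 1_I$, the corresponding term is at most $C\tau_j^{-1/2}\min\{\tau_j,|I|\}$. Its sum over $j$ is at most $C|I|^{1/2}$. The sum over $j$ of the left side is therefore at most $C\|X_i\|_*$. Now use (9) and $\sqrt{\nu_{s,j}}\le\sum_i(\nu^{(i)}_j)^{1/2}$, where $i$ runs over the components of sensor $s$. $\blacksquare$

We now turn to the true noise. It may be any process $y$ on the line whose integral $Z$ is continuous in $L^q$. We read $\int hy$ as $-\int Z\,dh$, so white noise is allowed. We say that $y$ is *dominated in $L^q$ by* $\mathbf v=(v_1,\dots,v_J)$ if, for all $t$,

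$$\|W_jy(t)\|_{L^q}^2\le v_j\quad(1\le j\le J),\qquad\|W_jy(t)\|_{L^q}^2\le2^{1-j}v_1\quad(j\le0).$$

Call $y$ *sampled* if it is constant between consecutive integers. For such a signal it suffices to check $1\le j\le J$ at integer times, where the $W_jy$ are the discrete Haar coefficients used in [1]. Indeed, for $j\ge1$ the other values are linear interpolates of these. For $j\le0$, each value is a first-level coefficient times a number in $[0,1]$. If a sampled signal has centered stationary increments and $q=2$, domination means exactly that its WV is at most $\mathbf v$.

**Theorem 3:** *Under Assumptions A to C, suppose that each $y_s$ is dominated in $L^q$ by $\kappa\,\boldsymbol\nu_s(\boldsymbol\theta)$. Then*
$$\|e_y\|_{L^q}\le C\sqrt{\kappa P},$$
*where $C$ depends only on $n$, $d$ and an upper bound on $\omega_0L$. For $q=2$, the total mean squared error is at most $(1+C\sqrt\kappa)^2P$.*

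*Proof:* Consider one sensor. We have $\hat\Lambda_j-\hat\Lambda_{j+1}=|\hat\psi_j|^2$ and $\Lambda_J*h=\Lambda_J'*H$. Telescoping gives the Haar decomposition

$$\int hy=\sum_{j<J}\int W_jh(t)\,W_jy(t)\,dt-\frac2{\tau_J}\int H(t)\,W_Jy(t)\,dt.\tag{10}$$

The series converges in $L^q$, because $\int(\Lambda_j*Z)\,dh\to\int Z\,dh$ as $j\to-\infty$. Let $\mathrm{TV}(h)$ be the total variation of $h$. Since $W_jh=\frac12\tau_j\Lambda_j*dh$, we have $\|W_jh\|_1\le\frac12\tau_j\mathrm{TV}(h)$. Minkowski's inequality then gives

$$\kappa^{-1/2}\Big\|\int hy\Big\|_{L^q}\lesssim\sqrt{\nu_1}\,\mathrm{TV}(h)+\sum_{j=1}^{J-1}\sqrt{\nu_j}\,\|W_jh\|_1+\sqrt{\nu_J}\,\frac{\|H\|_1}{\tau_J}.$$

Theorem 2 bounds the middle term. We compare each of the other two with a single term of (8).

Choose $j$ with $d2^J\le\tau_j<2d2^J$. The three translates of $H$ that make up $W_jh$ do not overlap, so $\|W_jh\|_1=2\|H\|_1/\tau_j$. Since $\nu_j\asymp\nu_J$, this handles the last term.

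For the first term, $dh$ consists of atoms at the integers and a density $f$. On each unit interval $f$ solves $A(-D)f=0$. Its supremum and variation there are therefore bounded by a constant times its $L^1$ norm there. It follows that $\|\Lambda_j*f-f\|_1\lesssim\tau_j\|f\|_1$. The same bound holds for the mass of $|f|$ within distance $\tau_j$ of the integers. For $\tau_j\le1/2$, the smoothed atoms do not overlap and lie in that set. Thus
$$\|\Lambda_j*dh\|_1\ge(1-C\tau_j)\mathrm{TV}(h).$$
For a fixed, sufficiently negative $j$, we obtain $\mathrm{TV}(h)\lesssim\|W_jh\|_1$ and $\nu_j\asymp\nu_1$.

Summing over the sensors proves the first assertion. The second follows because the fix errors contribute a variance of at most $P$. $\blacksquare$

No stationarity is needed, and the sensors may depend on each other. The true noise may contain all five terms of the model in [1], as well as deterministic disturbances. Since $C$ does not depend on $q$, sub-Gaussian Haar coefficients give a sub-Gaussian $e_y$.

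**Remark 1:** The proof gives no useful numerical value of $C$. For a given mission, however, $h_s$ can be computed from the filter weights. Minkowski's inequality in (10) then gives an error bound with no unspecified constant. The proof shows that this bound never exceeds $C\sqrt{\kappa P}$.

## IV. Comparison of Moment-Matching Techniques

With several sensors, the error of one can be masked by another. We therefore state the converse for a single sensor.

**Assumption D (Single Sensor):** *There is one sensor, $G(z)=z^{-m}$ and $B(z)=z^{m+1}$.*

Suprema over missions range over all missions satisfying Assumption C with $P>0$. Under Assumption D, all constants depend only on $m$ and $n$.

**Theorem 4:** *Under Assumptions A to D, every sampled signal $y$ in $L^q$ satisfies*
$$\sup_{\text{missions}}\frac{\|e_y\|_{L^q}^2}{P}\ \asymp\ \max_{1\le j\le J}\ \sup_{t\in\mathbb Z}\frac{\|W_jy(t)\|_{L^q}^2}{\nu_j(\boldsymbol\theta)} .$$

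*Proof:* The upper bound is Theorem 3. For the lower bound, fix $j$ and $t$, and write $\tau=\tau_j$. Take exact fixes at $t-\tau,\dots,t-(m+1)\tau$. Unbiasedness forces the filter to use the interpolating polynomial of degree $m$.

Let $e(t')$ be its error for the target $D^{m-1}x(t')$. The $(m-1)$th derivative of the interpolant is linear, and $D^{m-1}x$ differs from $Z$ by a linear function. Hence
$$e(t+\tau)-2e(t)+e(t-\tau)=2\tau\,W_jy(t).$$
Each of the three missions has length at most $(m+2)\tau\le d2^J$. Its kernel is $h_0((\cdot-t)/\tau)$, where $h_0$ is one of three functions depending only on $m$. These have compact support, bounded variation and zero mean. Thus
$$|\hat h(\omega)|^2\lesssim\tau^2\min\{(\omega\tau)^2,(\omega\tau)^{-2}\},$$
and (2) gives $P\lesssim\tau^2\nu_j(\boldsymbol\theta)$. One of the three errors has norm at least $\frac12\tau\|W_jy(t)\|_{L^q}$. A mission with $P=0$ has zero error, so the lower bound follows. $\blacksquare$

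This allows us to assess a calibration by its effect on navigation. For a sampled sensor error, let $\nu_j=\sup_{t\in\mathbb Z}\mathbb E[W_jy(t)^2]$, assumed positive and finite. This is the usual WV when the increments are centered and stationary.

For a given mission, let $R(\boldsymbol\theta)$ be the largest mean squared error of the filter over all noises dominated in $L^2$ by $\boldsymbol\nu$. Let $R^\star$ be the minimax risk over the same noises and all $\pi$, among all estimators, linear or not. For this last definition we take the fix errors to be Gaussian. Define

$$\mathcal L(\boldsymbol\theta):=\sup_{\text{missions}}\Big|\log\frac{R(\boldsymbol\theta)}{P}\Big|,\qquad\Delta(\boldsymbol\theta):=\max_{1\le j\le J}\big|\log\nu_j-\log\nu_j(\boldsymbol\theta)\big| .$$

The loss $\mathcal L$ penalizes both overconfidence and needless caution.

**Corollary 1:** *Under Assumptions A to D,*
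$$|\mathcal L(\boldsymbol\theta)-\Delta(\boldsymbol\theta)|\le C,$$
*and $R(\boldsymbol\theta)\le Ce^{2\Delta(\boldsymbol\theta)}R^\star$ on every mission. Moreover, let $\hat{\boldsymbol\theta}$ minimize $\|\log\hat{\boldsymbol\nu}-\log\boldsymbol\nu(\boldsymbol\theta)\|_\infty$ over a family $\boldsymbol\Theta$ of models with at most $n$ components. Then*
$$\mathcal L(\hat{\boldsymbol\theta})\le\inf_{\boldsymbol\theta\in\boldsymbol\Theta}\mathcal L(\boldsymbol\theta)+2\|\log\hat{\boldsymbol\nu}-\log\boldsymbol\nu\|_\infty+2C .$$

*Proof:* Theorem 3 gives $R\lesssim e^\Delta P$. Consider the Gaussian model with its spectrum multiplied by $e^{-\Delta}$. It is dominated by $\boldsymbol\nu$, since $\tau_j\nu_j(\boldsymbol\theta)$ is nondecreasing. In this model every unbiased linear estimator has variance at least $e^{-\Delta}P$. The least such variance is the limit of the Bayes risks for increasingly diffuse Gaussian priors on $\pi$. Therefore
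$$e^{-\Delta}P\le R^\star\le R\lesssim e^\Delta P .$$
This proves the minimax assertion and $\mathcal L\le\Delta+C$.

Theorem 4 gives $\sup R/P\gtrsim\max_j\nu_j/\nu_j(\boldsymbol\theta)$. For the opposite ratio, use the fixes from its proof with the target $x(t)$. The error is the $(m+1)$th difference of $x$ with step $\tau=\tau_j$. This equals $2\tau^m$ times an average of values of $W_jy$, so $R\le4\tau^{2m}\nu_j$.

The kernel of this mission has $|\hat h(\omega)|=|2\sin(\omega\tau/2)|^{m+1}/|\omega|^m$. Integrating over $1/2\le\omega\tau\le1$ and using (2) gives $P\gtrsim\tau^{2m}\nu_j(\boldsymbol\theta)$. Hence $\mathcal L\ge\Delta-C$. The last assertion follows from the triangle inequality for the maximum norm. $\blacksquare$

For fixed correlation times, $\hat{\boldsymbol\theta}$ is computed by a linear program. One minimizes $u$ subject to $\hat\nu_j\le\nu_j(\boldsymbol\theta)\le u\hat\nu_j$ over the nonnegative component intensities, and then divides the intensities by $\sqrt u$.

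The efficient GMWM has no comparable guarantee. Its population criterion is $\|\boldsymbol\nu-\boldsymbol\nu(\boldsymbol\theta)\|^2_{\mathbf V^{-1}}$, where $\mathbf V$ is the true asymptotic covariance of $\hat{\boldsymbol\nu}$.

**Proposition 1:** *Under Assumptions A to D, let $\boldsymbol\Theta$ consist of all sums of a white noise and one Gauss–Markov process. For each $\epsilon\in(0,1)$ there are a sampled Gaussian noise and $c_\epsilon>0$ such that, for all large $J$,*

1. *$\inf_{\boldsymbol\Theta}\Delta\le\epsilon$;*
2. *every minimizer of the efficient GMWM criterion gives a filter whose true mean squared error exceeds $c_\epsilon4^JP$ on some mission.*

*Proof:* Take the unit-interval averages of a Gaussian process with spectrum
$$1+\frac\epsilon{1+\omega^2}+\frac{\gamma^2}{\omega^2},$$
where $0<\gamma\le1$ will be chosen small. Write the model spectrum as $\sigma^2+\xi\lambda^2/(\lambda^2+\omega^2)$. Taking $\sigma=1$, $\xi\lambda^2=\gamma^2$ and $\lambda\to0$ proves 1).

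Let $\Gamma_j$ be the squared gains of the discrete Haar filters. Let $S_0$ be the spectrum of the sampled noise, and $S_\gamma\lesssim\gamma^2/\omega^2$ its random walk part. Then
$$V_{jk}=\frac1\pi\int_{-\pi}^{\pi}\Gamma_j\Gamma_kS_0^2 .$$
This matrix is positive definite, because the $\Gamma_j$ are trigonometric polynomials of distinct degrees. For fixed $j$, $V_{jj}$ is bounded uniformly in $\gamma$.

Let $\boldsymbol\theta_1$ be given by $(\sigma^2,\xi,\lambda)=(1,\epsilon,1)$. Then $\nu_j-\nu_j(\boldsymbol\theta_1)=\frac1{2\pi}\int_{-\pi}^\pi\Gamma_jS_\gamma$. By the Cauchy–Schwarz inequality,
$$\|\boldsymbol\nu-\boldsymbol\nu(\boldsymbol\theta_1)\|_{\mathbf V^{-1}}^2=\sup_{\mathbf a\ne0}\frac{\big(\mathbf a^T(\boldsymbol\nu-\boldsymbol\nu(\boldsymbol\theta_1))\big)^2}{\mathbf a^T\mathbf V\mathbf a}\le\frac1{4\pi}\int_{-\pi}^{\pi}\frac{S_\gamma^2}{S_0^2}\lesssim\gamma .$$

We prove 2) for every $\boldsymbol\theta$ whose criterion is at most that of $\boldsymbol\theta_1$. Such a $\boldsymbol\theta$ satisfies $|\nu_j-\nu_j(\boldsymbol\theta)|^2\lesssim\gamma V_{jj}$. For each fixed $j$, it follows that $\nu_j(\boldsymbol\theta)\to\nu_j(\boldsymbol\theta_1)$ as $\gamma\to0$, uniformly in $J\ge j$ and in such $\boldsymbol\theta$.

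The model WV is given by
$$2^j\nu_j(\boldsymbol\theta)=\sigma^2+\xi\varphi(\lambda\tau_j),\qquad\varphi(u)=1-\frac{3-4e^{-u}+e^{-2u}}{2u}.$$
The function $\varphi$ is analytic, increases from $0$ to $1$, and satisfies $\varphi(u)\sim u^2/3$ at zero. Thus $\zeta(u)=\varphi(2u)-\varphi(u)$ is positive, increases on some interval $(0,u_0]$, and tends to zero at infinity.

Fix $j_0>1$ with $\zeta(\tau_{j_0})<\zeta(\tau_1)$. The increments of $2^j\nu_j(\boldsymbol\theta)$ are $\xi\zeta(\lambda\tau_j)$. For a small enough $\gamma$, independent of $J>j_0$, we therefore have
$$\xi\zeta(\lambda\tau_{j_0})<\xi\zeta(\lambda\tau_1),\qquad2^{j_0}\nu_{j_0}(\boldsymbol\theta)\le3 .$$
The first inequality forces $\lambda\tau_{j_0}>u_0$. The second then gives $\sigma^2+\xi\le3/\varphi(u_0)$. Hence $\nu_J(\boldsymbol\theta)\lesssim2^{-J}$, whereas $\nu_J\gtrsim\gamma^22^J$. Theorem 4 completes the proof. $\blacksquare$

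This is consistent with the efficiency result of [1], which assumes a correct model. Efficient weights favor fine scales, where the WV is measured most precisely. In the example, they spend the only correlated component on a small fine-scale feature and miss the random walk that governs long outages.

Three examples show the limits of Theorem 3.

**Remark 2 (Number of Components):** The constant must grow at least like $\sqrt n$. Under Assumption D with $m=1$, take $J=n$, exact fixes at $0$ and $1$, and the target $x(L)$ with $L=2^n$. Then $e_y=\int_0^Ly-L\int_0^1y$. Use $n$ Gauss–Markov components with unit variance and correlation times $2,4,\dots,2^n$, which imitate flicker noise. We have $\nu_j(\boldsymbol\theta)\ge c_0$ for $1\le j\le J$, with $c_0>0$ absolute, and $P\le4nL^2$. By scale invariance, the signal $y(t)=\log|t|$ has uniformly bounded Haar coefficients. Yet $e_y=nL\log2$.

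**Remark 3 (Resonance):** The dependence on $\omega_0L$ cannot be removed. Take $G=1/(z^2+1)$, $B=z(z^2+1)$ and a unit white noise model. Use exact fixes at $0,1,2$ and the target $x(L)$. The kernel is bounded and equals $\sin(L-t)$ on $(2,L)$, so $P=L/2+O(1)$. The signal $y(t)=\sin(L-t)$ is dominated by an absolute multiple of the model WV, but $e_y=L/2+O(1)$.

**Remark 4 (Velocity Fixes):** Position fixes cannot be replaced by velocity fixes. Take $G=z^{-2}$, a unit white noise model and a known initial position. Let the velocity be observed exactly at $0,2,\dots,L$, with $L$ even. The filter estimates $x(L)$ by the trapezoidal rule and reports $P=L/3$. The sampled signal with values $(-1)^k$ is dominated by twice the model WV. It is invisible to the fixes and causes a position error of $L/2$.

## V. Conclusions

For a channel aided by position fixes, a bound on the second moments of the sensor's Haar coefficients bounds the true error of the Kalman filter. This holds for all parameter values and all schedules of fixes, whether or not the composite model is correct. It justifies Allan variance overbounding up to a constant factor. For one sensor driving a chain of integrators, the largest gap between the log–log plots is the navigation loss up to an additive constant. Matching logarithms in the maximum norm is therefore optimal for this loss, up to that constant and the sampling error of the WV. Efficient GMWM weights need not be.

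We have not determined the best constant. We also do not know whether it can be made independent of $n$ when the true noise is stationary. Coupled three-axis equations with time-varying attitude remain outside the present results.
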